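# The Exact Worst-Case Rate of a Gauss-Newton-Based Broyden's Class Algorithm with Safeguard Constant Above One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Gauss-Newton-based method of Li and Zhao, the Broyden parameter may be as low as $1-v$ times the value that makes the update singular. We show that, for $1/2<v<1$ and sufficiently small line search constants, the worst R-linear factor of the convergent runs is exactly $(1-v)\sqrt{2/v}$. This holds for every system of $n\ge2$ equations whose Jacobian is symmetric, nonsingular and Hölder continuous at the root, including full-rank linear regression. An explicit parameter rule comes arbitrarily close to this factor from open sets of initial data. For $v\le1/2$, the worst factor tends to one as the line search constants tend to zero.

**Keywords:** Convergence Rate, Lower Bound, Broyden's Class, Regression Analysis, Gauss-Newton

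## 1. Introduction

The least squares estimate in a linear regression with design matrix $X$ and response $Y$ solves $X^T(Xx-Y)=0$. This is a special case of the problem

$$g(x)=0,\qquad x\in\mathbb R^n, \tag{1.1}$$

where $g$ has a symmetric Jacobian. Nonlinear regression leads to (1.1) in the same way.

Li and Fukushima [2] gave a globally and superlinearly convergent Gauss-Newton-based BFGS method for (1.1). Li and Zhao [1] replaced the BFGS formula by Broyden's class, with parameters

$$(1-v)\phi_k^c\le\phi_k\le1-\ell,\qquad v,\ell\in(0,1), \tag{1.2}$$

where $\phi_k^c<0$ is the value at which the update is singular. Their theorem asserts that $\liminf\|g(x_k)\|=0$ and gives no rate.

The closest earlier work concerns minimization. Byrd, Nocedal and Yuan [3] proved superlinear convergence for $0\le\phi_k\le1-\ell$. Zhang and Tewarson [4] proved linear convergence under the lower bound in (1.2). Byrd, Liu and Nocedal [5] showed that Q-superlinear convergence requires much stronger restrictions on negative parameters. Thus it is known that such parameters can be harmful. To our knowledge, the worst rate allowed by (1.2) has not been determined.

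More recent results on this class concern $\phi_k\in[0,1]$. They include explicit superlinear rates [6], an example of Q-order one [7], and nonconvergence of DFP [8]. A sharp asymptotic factor has been found for the Barzilai–Borwein method [9].

We ask how much of the speed of [2] survives under (1.2). The answer is given by the decreasing function

$$\rho(v)=(1-v)\sqrt{2/v},\qquad \rho(1/2)=1,\quad\rho(1)=0.$$

Suppose that Assumption A below holds, $n\ge2$, $1/2<v<1$, and the line search constants are small. Then no convergent run has an R-factor above $\rho(v)$, and on no such problem can this number be lowered (Theorem 4.2). It does not depend on the dimension, the condition number or $\ell$.

The lower bound starts from two-variable recurrences of the kind used by Powell [10]. The upper bound shows that a linearly convergent run is, in an averaged limit, two-dimensional. This recalls Akaike's theorem on steepest descent [11]. We also use the trace-determinant function of Byrd and Nocedal [12], and the passage from time averages to invariant measures that is standard in ergodic optimization [13]. The convergence theorem of [1] is not used.

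Norms are Euclidean, $g_k=g(x_k)$, and $\preceq$ is the positive semidefinite order. Section 2 recalls the method. Sections 3 and 4 prove the lower and upper bounds, and Section 5 gives two regression examples.

## 2. The Gauss-Newton-Based Broyden's Class Method [1]

**Algorithm 1**

Step 0: Take $x_0$, a symmetric positive definite $B_0$, constants $r\in(0,1)$ and $\sigma_1,\sigma_2,\alpha_{-1}>0$, and a summable positive sequence $\{\varepsilon_k\}$. Set $k=0$.

Step 1: If $g_k=0$, stop. Otherwise set
$$q_k=\frac{g(x_k+\alpha_{k-1}g_k)-g_k}{\alpha_{k-1}},\qquad d_k=-B_k^{-1}q_k.$$

Step 2: Take for $\alpha_k$ the largest $\alpha\in\{1,r,r^2,\dots\}$ with
$$\|g(x_k+\alpha d_k)\|^2-\|g_k\|^2\le-\sigma_1\|\alpha g_k\|^2-\sigma_2\|\alpha d_k\|^2+\varepsilon_k\|g_k\|^2. \tag{2.1}$$

Step 3: Set $s_k=\alpha_kd_k$, $x_{k+1}=x_k+s_k$ and $y_k=g(x_k+g_{k+1}-g_k)-g_k$.

Step 4: If $s_k^Ty_k\le0$, set $B_{k+1}=B_k$. Otherwise set $B_{k+1}=B_k^{\phi_k}$, where
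$$B_k^\phi=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}+\phi\,(s_k^TB_ks_k)\,\omega_k\omega_k^T,\qquad \omega_k=\frac{y_k}{s_k^Ty_k}-\frac{B_ks_k}{s_k^TB_ks_k}. \tag{2.2}$$

Step 5: Increase $k$ by one and return to Step 1.

Put
$$u_k=\frac{(s_k^TB_ks_k)(y_k^TB_k^{-1}y_k)}{(s_k^Ty_k)^2},\qquad\phi_k^c=\frac1{1-u_k},\qquad\nu_k=1+\phi_k(u_k-1),$$
with $\phi_k^c=-\infty$ if $u_k=1$. A run is *admissible* if it satisfies (1.2), that is, if $\nu_k\ge v$ and $\phi_k\le1-\ell$.

We use two standard facts [5]: $B_k^\phi\succeq0$ for $\phi\ge\phi_k^c$, and
$$\det B_{k+1}=\nu_k\,\frac{s_k^Ty_k}{s_k^TB_ks_k}\det B_k. \tag{2.3}$$
Since $B_k^\phi-vB_k^0=(1-v)B_k^{\phi/(1-v)}$, an admissible update satisfies
$$vB_k^0\preceq B_{k+1}\preceq B_k^{1-\ell}\preceq B_k^1. \tag{2.4}$$

The following assumption is in force throughout.

**Assumption A.** The map $g:\mathbb R^n\to\mathbb R^n$ is continuous, and it is continuously differentiable near a root $x^*$. The matrix $A=\nabla g(x^*)$ is symmetric and nonsingular. For some $L\ge0$ and $\beta\in(0,1]$, we have $\|\nabla g(x)-A\|\le L\|x-x^*\|^\beta$ near $x^*$.

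The *R-factor* of a run converging to $x^*$ is
$$R=\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}=\limsup_{k\to\infty}\|g_k\|^{1/k},$$
with $R=0$ for a finite run. For fixed $g$ and fixed line search data, $R^*(v)$ denotes the supremum of $R$ over all admissible runs converging to $x^*$. We write
$$\sigma=\sigma_1+\sigma_2\|A^{-1}\|^2.$$

We work with the scaled quantities
$$G_k=A^{-1}B_kA^{-1},\qquad z_k=\frac{Ad_k}{\|Ad_k\|},\qquad\bar y_k=\frac{A^{-1}y_k}{\|As_k\|},\qquad f_k=\frac{g_k}{\|g_k\|},$$
and the abbreviations
$$a_k=z_k^TG_kz_k,\qquad b_k=G_kz_k-a_kz_k,\qquad m_k=\|G_kz_k\|,$$
$$P_k=I-z_kz_k^T,\qquad\theta_k=\|g_{k+1}\|/\|g_k\|,\qquad e_k=\|g_k\|^\beta.$$
Replacing $(B_k,s_k,y_k)$ by $(G_k,z_k,\bar y_k)$ preserves $u_k$ and (2.2)–(2.4). When $\bar y=z$, the update is
$$G^\phi=zz^T+PGP-(1-\phi)\,bb^T/a. \tag{2.5}$$

**Lemma 2.1** *Fix $K\ge1$, and let $x_k\ne x^*$ be sufficiently close to $x^*$. The following hold with constants depending only on $g$, $K$ and the line search data.*

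1) *$f_k=-G_kz_k/m_k+O(e_k)$ and $Ad_k=(1+O(e_k))\|g_k\|z_k/m_k$.*

2) *If $1/K\le a_k\le m_k\le K$, then (2.1) holds for every $\alpha\in(0,1]$ with*
$$\alpha\,(1+\sigma_1m_k^2+\sigma_2\|A^{-1}\|^2)\le2a_k-Ce_k.$$

3) *If $\|s_k\|\le K\|g_k\|$, then*
$$\bar y_k=z_k+O(e_k),\qquad\frac{g_{k+1}}{\|g_k\|}=\frac{(\alpha_k-a_k)z_k-b_k}{m_k}+O(e_k).$$

*For affine $g$, the error terms vanish, and neither closeness nor the bounds involving $K$ are needed.*

**Proof.** Near $x^*$, the quantities $\|x_k-x^*\|$ and $\|g_k\|$ are comparable. For $x,x'$ within $O(\|g_k\|)$ of $x^*$,
$$g(x')-g(x)=A(x'-x)+O(e_k\|x'-x\|). \tag{2.6}$$
Hence $A^{-1}q_k=g_k+O(e_k\|g_k\|)$. Since $G_kAd_k=-A^{-1}q_k$, this proves 1).

In case 2) we have $d_k=O(\|g_k\|)$. By (2.6) and 1),
$$\frac{\|g(x_k+\alpha d_k)\|^2}{\|g_k\|^2}-1=\frac{\alpha^2-2\alpha a_k}{m_k^2}+O(\alpha e_k),\qquad\frac{\|d_k\|^2}{\|g_k\|^2}\le\frac{\|A^{-1}\|^2}{m_k^2}+O(e_k).$$
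Substitution in (2.1) proves 2). For 3), apply (2.6) to $g_{k+1}-g_k$ and then to $y_k$, and use 1). □

## 3. Lower Bound

We say that $(G,z)$ has *type* $(\lambda,c)\in(0,1)^2$ if the unit vector $z$ lies in an invariant plane on which $G$ has eigenvalues $1$ and $\lambda$, and $c$ is the squared component of $z$ along the first eigenvector. In that case
$$1-a=(1-\lambda)(1-c),\qquad\|b\|^2=(1-\lambda)^2c(1-c),\qquad m^2=c+\lambda^2(1-c). \tag{3.1}$$
The number $u=a\,z^TG^{-1}z$ then satisfies
$$u-1=\frac{(1-a)^2}{\lambda}\cdot\frac c{1-c},\qquad u-a=\frac{a(1-a)}\lambda. \tag{3.2}$$

**Lemma 3.1** *Let $g$ be affine, let $(G_k,z_k)$ have type $(\lambda,c)$, and let $\alpha_k=1$ and $0<\nu_k\le1$. Then $(G_{k+1},z_{k+1})$ has type $(\lambda_+,c_+)$ in the same plane, where*
$$\lambda_+=\frac{\nu_k\lambda}{a_k},\qquad\frac{c_+}{1-c_+}=\lambda_+^2\,\frac{1-c}c. \tag{3.3}$$

**Proof.** By (2.5), $G_{k+1}$ agrees with $G_k$ on the orthogonal complement of the plane, fixes $z_k$, and has $b_k$ as an eigenvector. Equation (2.3) gives the eigenvalue $\lambda_+$, which is below one because $\lambda<a_k$.

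By Lemma 2.1, $g_{k+1}$ is parallel to $(1-a_k)z_k-b_k$. So $z_{k+1}$ is parallel to $(1-a_k)z_k-b_k/\lambda_+$, and (3.1) gives $c_+$. □

For $\nu\in(1/2,1)$, put $\lambda^*=\nu/(2-\nu)$. Let $\mathcal S_\nu$ be the compact set of pairs $(G,z)$ of type $(\lambda^*,\nu/2)$ for which $G$ is the identity on the orthogonal complement of the plane.

**Lemma 3.2** *Let $g$ be affine, $n\ge2$, $\nu\in(1/2,1)$ and $\sigma\le2\nu-1$. Take $(G,z)\in\mathcal S_\nu$ and $t>0$, and set*
$$B_0=AGA,\qquad x_0=x^*-tA^{-1}Gz. \tag{3.4}$$
*With the constant parameter $\phi_k=-1/(1-\nu)$, we have $\alpha_k=1$, $\nu_k=\nu$ and $\|g_k\|=\rho(\nu)^k\|g_0\|$ for all $k$.*

**Proof.** Clearly $(G_0,z_0)=(G,z)$. On $\mathcal S_\nu$, Equations (3.1) and (3.2) give
$$\frac c{1-c}=\lambda^*,\quad a=\nu,\quad\|b\|^2=(1-\nu)^2\lambda^*,\quad m^2=\lambda^*,\quad u-1=(1-\nu)^2.$$
Thus the unit step is accepted by Lemma 2.1, and $\nu_k=\nu$. By Lemma 3.1, the next pair is again in $\mathcal S_\nu$. Finally,
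$$\theta_k^2=\frac{(1-a)^2+\|b\|^2}{m^2}=(1-\nu)^2\,\frac{1+\lambda^*}{\lambda^*}=\rho(\nu)^2.\qquad\square$$

These initial data are special. The following rule makes the slow orbit attracting, also for nonlinear $g$. It uses only quantities available to the algorithm.

**Rule $S(\nu)$.** Compute $\hat a_k=s_k^TB_ks_k/s_k^Ty_k$, and set
$$\nu_k=\left[\frac\nu{2-\nu}\cdot\frac{\hat a_k(u_k-1)(u_k-\hat a_k)}{(1-\hat a_k)^3}\right]^{1/2},\qquad\phi_k=\frac{\nu_k-1}{u_k-1}.$$

**Theorem 3.1** *Let Assumption A hold, $n\ge2$, $v<\nu<1$ and $\sigma<2\nu-1$. There is a nonempty open set of pairs $(x_0,B_0)$ from which Rule $S(\nu)$ defines an admissible run with $\alpha_k=1$ for all $k\ge0$, $x_k\to x^*$, and*
$$\lim_{k\to\infty}\frac{\|g_{k+1}\|}{\|g_k\|}=\rho(\nu).$$

**Proof.** For $(G,z)$ near $\mathcal S_\nu$, let $w=b/\|b\|$, and let $Q$ be the orthogonal projector onto $\{z,w\}^\perp$. Define the smooth functions
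$$\xi=(a,\|b\|,w^TGw),\qquad\eta=QGw,\qquad D=Q(G-I)Q.$$
Together with $z$ and $w$, they determine $G$. The set $\mathcal S_\nu$ is described by $\xi=\xi^*$, $\eta=0$, $D=0$, for a constant vector $\xi^*$.

Let $\Phi:(G,z)\mapsto(G_+,z_+)$ be one unit step with Rule $S(\nu)$ for an affine map. On a pair of type $(\lambda,c)$, Equations (3.2) and (3.3) give
$$\lambda_+^2=\lambda^*\frac c{1-c},\qquad c_+=\frac\nu2. \tag{3.5}$$
In particular, the rule gives $\nu_k=\nu$ on $\mathcal S_\nu$. The map $\Phi$ is smooth near this set and maps it into itself. By (2.5),
$$G_+=I-\kappa ww^T+w\eta^T+\eta w^T+D, \tag{3.6}$$
where $\kappa$ is smooth and equals $1-\lambda^*>0$ on $\mathcal S_\nu$. We examine two cases.

1) Suppose $\eta=0$. The step stays in $\operatorname{span}\{z,w\}$. Hence $\eta_+=0$, $D_+=D$, and $\xi_+=\Psi(\xi)$ for a smooth map $\Psi$ fixing $\xi^*$. After one step the pair has a type. By (3.5), two more steps give the type $(\lambda^*,\nu/2)$. So the third iterate of $\Psi$ is constant near $\xi^*$, and $\Psi'(\xi^*)$ is nilpotent. In a suitable norm on $\mathbb R^3$, we therefore have $|\Psi(\xi)-\xi^*|\le\frac12|\xi-\xi^*|$ near $\xi^*$.

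2) Suppose $\xi=\xi^*$ and $D=0$. By (3.6),
$$G_+=I-\kappa(w-\eta/\kappa)(w-\eta/\kappa)^T+O(\|\eta\|^2).$$
The function $\eta(G,z)$ vanishes whenever $G-I$ has rank one, so $\eta_+=O(\|\eta\|^2)$. Thus the derivative of $\eta_+$ with respect to $\eta$, with $z,w,\xi,D$ fixed, vanishes on $\mathcal S_\nu$. Together with case 1), this gives $\|\eta_+\|\le\frac12\|\eta\|$ throughout a neighborhood of $\mathcal S_\nu$.

Now consider the given $g$. Let $(G_k,z_k)$ lie in a small fixed neighborhood of $\mathcal S_\nu$, and let $x_k$ be close to $x^*$. Since $1+\sigma<2\nu$, Lemma 2.1 gives $\alpha_k=1$, $s_k=O(\|g_k\|)$, and
$$\theta_k^2=\frac{(1-a_k)^2+\|b_k\|^2}{a_k^2+\|b_k\|^2}+O(e_k). \tag{3.7}$$
So $\theta_k$ is near $\rho(\nu)$, and it stays between two constants in $(0,1)$. Also $\nu_k$ is near $\nu\in(v,1)$, so the update is admissible.

By Lemma 2.1 again, $(G_{k+1},z_{k+1})=\Phi(G_k,z_k)+O(e_k)$. Consequently, for constants $C>0$ and $\gamma<1$,
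$$\begin{aligned}e_{k+1}&\le\gamma e_k,\\ \|\eta_{k+1}\|&\le\tfrac12\|\eta_k\|+Ce_k,\\ |\xi_{k+1}-\xi^*|&\le\tfrac12|\xi_k-\xi^*|+C(\|\eta_k\|+e_k),\\ \|D_{k+1}\|&\le\|D_k\|+C(\|\eta_k\|+e_k).\end{aligned}$$

As long as these inequalities apply, $\sum_k(\|\eta_k\|+e_k)=O(\|\eta_0\|+e_0)$. By induction they apply forever, provided that $x_0\ne x^*$ is close enough to $x^*$ and $(G_0,z_0)$ is close enough to $\mathcal S_\nu$. These are open conditions on $(x_0,B_0)$, and (3.4) meets them for small $t$. Then $x_k\to x^*$ and $\xi_k\to\xi^*$, and (3.7) gives $\theta_k\to\rho(\nu)$. □

## 4. Upper Bound

We now show that no admissible run is asymptotically slower. Fix an infinite admissible run converging to $x^*$. By (2.1),
$$\theta_k^2\le1+\varepsilon_k-\sigma_1\alpha_k^2. \tag{4.1}$$
Hence $s_k=O(\|g_k\|)$, so Lemma 2.1 3) applies and no update is skipped for large $k$. We may discard finitely many iterations whenever convenient.

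**Lemma 4.1** *We have $\sum_{k<N}|\ln a_k|=O(N)$ and $R<1$, and the sequence $\{G_k\}$ is bounded.*

**Proof.** Put $\tau_k=m_k^2/a_k$, so that $a_k\le m_k\le\tau_k$. From (2.2),
$$\operatorname{tr}G_k^\phi=\operatorname{tr}G_k+\frac{\|\bar y_k\|^2}{z_k^T\bar y_k}-(1-\phi)\tau_k+\phi\left[\frac{a_k\|\bar y_k\|^2}{(z_k^T\bar y_k)^2}-\frac{2\bar y_k^TG_kz_k}{z_k^T\bar y_k}\right].$$
The bracket equals $-a_k+O(e_km_k)$. For large $k$, Equations (2.3) and (2.4) therefore give
$$\operatorname{tr}G_{k+1}\le\operatorname{tr}G_k+2-\frac\ell2\tau_k,\qquad\det G_{k+1}\ge\frac v{2a_k}\det G_k.$$

The function $\operatorname{tr}G-\ln\det G$ is positive, so $\sum_{k<N}(\ell\tau_k/2-\ln a_k)\le CN$. Since $a_k\le\tau_k$, each summand is at least $\ell\tau_k/4+|\ln a_k|$ minus a constant. Thus
$$\sum_{k<N}(\tau_k+|\ln a_k|)\le C'N.$$
At least half of the indices $k<N$ satisfy $\tau_k+|\ln a_k|\le2C'$. At these indices, Lemma 2.1 2) bounds $\alpha_k$ away from zero. Now (4.1) gives $R<1$, and so $\sum e_k<\infty$.

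Finally, the product form of the DFP update gives
$$G_{k+1}\preceq G_k^1=z_kz_k^T+P_kG_kP_k+O\big(e_k(1+\|G_k\|)\big). \tag{4.2}$$
So $\max\{1,\|G_k\|\}$ grows by a factor of at most $1+O(e_k)$ at step $k$, and it remains bounded. □

For affine $g$, this proof needs no closeness to $x^*$. In that case every admissible run converges.

The next lemma solves the scalar extremal problem that produces $\rho(v)$.

**Lemma 4.2** *Let $1/2\le v<1$. Suppose that $h_j>0$ and $c_j\in(0,1)$ satisfy $\limsup c_j>0$ and, for all $j\ge1$,*
$$v(1+h_{j+1})\le1+h_jc_j, \tag{4.3}$$
$$(1+h_{j+1})^2c_jc_{j+1}\le(1-c_j)(1-c_{j+1}). \tag{4.4}$$
*Then*
$$\liminf_{N\to\infty}\Big(\prod_{j=2}^Nh_j^2c_{j-1}\Big)^{1/(N-1)}\le\rho(v)^2.$$

**Proof.** Put $p_j=h_jc_{j-1}$ and $p_j'=h_jc_j$. Inequality (4.4) at index $j-1$ reads
$$c_{j-1}+c_j+h_j(2+h_j)c_{j-1}c_j\le1.$$
Multiplying by $h_j$ and adding one gives $(1+p_j)(1+p_j')\le(1+h_j)(1-p_jp_j')$. With (4.3), we obtain
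$$v(1+p_j)\frac{1+h_{j+1}}{1+h_j}\le1-p_jp_j'. \tag{4.5}$$

Define
$$U(h)=\max\{0,v(1+h)-1\},\qquad\vartheta=\frac U{1+U},\qquad\Lambda(h)=\int_0^h\frac{\vartheta(t)}t\,dt.$$
The function $\vartheta$ is nondecreasing and vanishes near zero, so $\Lambda$ is finite and nonnegative. By (4.3), $p_j=p'_{j-1}h_j/h_{j-1}\ge U(h_j)h_j/h_{j-1}$. The weighted arithmetic-geometric mean inequality and the monotonicity of $\vartheta$ give
$$1+p_j\ge(1+U(h_j))\Big(\frac{h_j}{h_{j-1}}\Big)^{\vartheta(h_j)}\ge v(1+h_j)\exp\big(\Lambda(h_j)-\Lambda(h_{j-1})\big). \tag{4.6}$$

Write $\langle\cdot\rangle$ for the geometric mean over $2\le j\le N$. It is superadditive on positive sequences. Let $N\to\infty$ along indices for which $c_N$ is bounded away from zero. Then
$$\langle pp'\rangle=(c_N/c_1)^{1/(N-1)}\langle p\rangle^2=(1+o(1))\langle p\rangle^2.$$
Taking products in (4.5) and (4.6) yields
$$v\langle1+p\rangle\le(1+o(1))(1-\langle pp'\rangle),\qquad\langle1+p\rangle\ge(1-o(1))\,v(1+\langle h\rangle).$$
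Also $\langle1+p\rangle\ge1+\langle p\rangle$. Hence $\langle p\rangle$ and $\langle h\rangle$ are bounded. Along a further subsequence they have limits $\bar p$ and $\bar h$ with
$$v(1+\bar p)\le1-\bar p^2,\qquad v^2(1+\bar h)\le1-\bar p^2.$$

The first inequality gives $\bar p\le1-v$. The second gives $\bar h\bar p\le\bar p(1-v^2-\bar p^2)/v^2$. This cubic increases on $[0,1-v]$, because
$$1-v^2-3(1-v)^2=2(1-v)(2v-1)\ge0.$$
Therefore $\bar h\bar p\le2(1-v)^2/v$. □

To reduce the run to this scalar problem, let $Z_k=(G_k,z_k,f_k,\alpha_k,\theta_k)$. By Lemma 4.1, these tuples lie in a compact set $\mathcal K$. A *limit sequence* is a coordinatewise limit of $(Z_{k_i},Z_{k_i+1},\dots)$ with $k_i\to\infty$. Its entries are denoted by the same letters with index $j\ge0$. The matrices $G_j$ may be singular.

**Lemma 4.3** *A limit sequence with all $a_j>0$ satisfies*
$$f_j=-\frac{G_jz_j}{m_j},\qquad\theta_jf_{j+1}=\frac{(\alpha_j-a_j)z_j-b_j}{m_j},\qquad G_{j+1}z_j=z_j, \tag{4.7}$$
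$$v\Big(G_j-\frac{G_jz_jz_j^TG_j}{a_j}+z_jz_j^T\Big)\preceq G_{j+1}\preceq z_jz_j^T+P_jG_jP_j. \tag{4.8}$$
*If $b_j\ne0$, the last two matrices in (4.8) differ by a multiple of $b_jb_j^T$. If $\alpha_j\ne1$, then*
$$\alpha_j\le r,\qquad2ra_j\le\alpha_j(1+\sigma_1m_j^2+\sigma_2\|A^{-1}\|^2). \tag{4.9}$$

**Proof.** Relations (4.7) are limits of Lemma 2.1 and the secant equation. Relations (4.8) follow from (2.4) and (4.2).

The difference $G_k^1-G_{k+1}$ is a multiple of the outer product of $\bar y_k/(z_k^T\bar y_k)-G_kz_k/a_k$ with itself. This vector tends to $-b_j/a_j$, which proves the assertion for $b_j\ne0$.

If $\alpha_k\ne1$, then $\alpha_k\le r$ and the trial step $\alpha_k/r$ was rejected. Lemma 2.1 2) gives (4.9) in the limit. □

**Lemma 4.4** *If $R>0$, there is a shift-invariant probability measure $\mu$ on the limit sequences with $\int\ln\theta_0\,d\mu\ge\ln R$. Almost surely, $\theta_j>0$ and $a_j>0$ for all $j$.*

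**Proof.** On the compact metrizable space $\mathcal K^{\mathbb N}$, let $\mu_N$ be the average of the point masses at $(Z_k,Z_{k+1},\dots)$ for $k<N$. Choose a subsequence along which $N^{-1}\sum_{k<N}\ln\theta_k\to\ln R$ and $\mu_N$ converges weakly.

The limit $\mu$ is shift-invariant, because shifting changes $\mu_N$ only by two masses $1/N$. A point that is not a limit sequence has an open neighborhood visited only finitely often, so it is outside the support of $\mu$.

The function $\ln\theta_0$ is upper semicontinuous and bounded above, which gives the stated inequality. The function $|\ln a_0|$ is lower semicontinuous and nonnegative, so it is integrable by Lemma 4.1. Hence $\theta_0,a_0>0$ almost surely, and shift invariance extends this to all $j$. □

**Lemma 4.5** *Let $R>0$ and $\sigma\le r$. Then, $\mu$-almost surely, $b_j\ne0$ and*
$$|\alpha_j-a_j|\le1-a_j \tag{4.10}$$
*for all $j$. Moreover, the plane $\Pi_j=\operatorname{span}\{z_j,b_j\}$ does not depend on $j$, and for $j\ge1$ the vector $w_j=b_{j-1}/\|b_{j-1}\|$ is an eigenvector of $G_j$ with an eigenvalue $\lambda_j\in(0,1)$.*

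**Proof.** We use the following observation three times. Let $F_j$ be a bounded Borel function evaluated at the $j$th shift of the sequence. If $F_{j+1}\le F_j$ almost surely, then equality holds almost surely, since both sides have the same integral. All statements below hold almost surely.

1) *Eigenvalues above one.* Let $F_j=\operatorname{tr}(G_j-I)_+$, where the subscript denotes the positive part. By (4.8), $G_{j+1}-I\preceq P_j(G_j-I)_+P_j$. Monotonicity of eigenvalues gives
$$F_{j+1}\le F_j-z_j^T(G_j-I)_+z_j.$$
Hence $z_j$ lies in the space $V_j$ spanned by the eigenvectors of $G_j$ with eigenvalues at most one. In particular, $a_j\le m_j\le1$.

Inequality (4.10) is now clear if $\alpha_j=1$. Otherwise, (4.9) and $\sigma\le r$ give $2a_j\le\alpha_j/r+\alpha_j\le1+\alpha_j$, and (4.10) follows again.

2) *The kernel.* The lower bound in (4.8) is $v$ times the sum of the positive semidefinite matrices $G_j-G_jz_jz_j^TG_j/a_j$ and $z_jz_j^T$. Both must annihilate $\ker G_{j+1}$, so $\ker G_{j+1}\subset P_j\ker G_j$. The observation, applied to $\dim\ker G_j$, makes this inclusion an equality.

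Let $\zeta\in\ker G_j$. Since $f_{j+1}$ is in the range of $G_{j+1}$, Equation (4.7) gives
$$0=\theta_jm_j\,f_{j+1}^TP_j\zeta=-b_j^T\zeta=a_jz_j^T\zeta.$$
So $z_j\perp\ker G_j$, and the kernel does not depend on $j$. All the vectors $z_j,f_j,b_j$ are orthogonal to it. We restrict the matrices to its orthogonal complement, where they are invertible.

3) *The vectors $b_j$.* If $b_j=0$, then (4.7) gives $f_{j+1}=\pm z_j$ and $z_{j+1}=\mp z_j$. Hence $a_{j+1}=1$ and $b_{j+1}=0$. By (4.10), $\alpha_{j+1}=1$, and so $\theta_{j+1}=0$. This contradicts Lemma 4.4.

4) *The plane.* Let $F_j$ be the trace of the compression of $I-G_j$ to $\Pi_j^\perp$. By Lemma 4.3, $G_{j-1}$ and $G_j$ have the same compression to $\Pi_{j-1}^\perp$. Also $G_jz_{j-1}=z_{j-1}$. Thus
$$F_{j-1}-F_j=\operatorname{tr}_{\Pi_j}(I-G_j)-w_j^T(I-G_j)w_j,$$
where $\operatorname{tr}_{\Pi_j}$ is the trace of the compression to $\Pi_j$.

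By (4.7), $f_j$ is a combination of $z_{j-1}$ and $w_j$ with a nonzero coefficient on $w_j$. So $w_j\in V_j$, and $\chi=(G_j^{-1}-I)w_j$ is a nonzero multiple of
$$(G_j^{-1}-I)f_j=\frac{(a_j-1)z_j+b_j}{m_j}.$$
Hence $\chi$ is a nonzero vector of $\Pi_j\subset V_j$. Since $I-G_j\succeq0$ on $V_j$,
$$F_{j-1}-F_j\ge\frac{\chi^T(I-G_j)\chi}{\|\chi\|^2}-w_j^T(I-G_j)w_j.$$

Let $0<t_1<t_2<\cdots\le1$ be the distinct eigenvalues of $G_j$ on $V_j$. Let $\pi_i$ be the squared length of the projection of $w_j$ on the $i$th eigenspace. The last right-hand side equals
$$\frac1{\|\chi\|^2}\sum_{i<l}\pi_i\pi_l\,(t_l-t_i)\Big[(t_i^{-1}-1)^2-(t_l^{-1}-1)^2\Big].$$
This is nonnegative, and it vanishes only if $w_j$ is an eigenvector. The observation forces it to vanish. The eigenvalue is below one because $\chi\ne0$.

Thus $\Pi_{j-1}$ is invariant under $G_j$. It contains $f_j$, hence $z_j$, and so $\Pi_j=\Pi_{j-1}$. □

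**Theorem 4.1** *Let Assumption A hold, $1/2\le v<1$ and $\sigma\le r$. Every admissible run converging to $x^*$ has $R\le\rho(v)$.*

**Proof.** Suppose $R>0$, and take a limit sequence with the properties in Lemmas 4.4 and 4.5. For $j\ge1$, put
$$c_j=(z_j^Tz_{j-1})^2,\qquad h_j=1/\lambda_j-1,\qquad W_j=(f_j^Tw_j)^2.$$
Since $b_j\ne0$, we have $0<c_j<1$. So $(G_j,z_j)$ has type $(\lambda_j,c_j)$, and (3.1) applies.

On the common plane, the matrix in parentheses in (4.8) fixes $z_j$ and has determinant $\lambda_j/a_j$. Evaluating (4.8) on $w_{j+1}$ therefore gives $\lambda_{j+1}\ge v\lambda_j/a_j$. Since $a_j/\lambda_j=1+h_jc_j$, this is (4.3).

The first equation in (4.7) gives
$$W_j=\frac{\lambda_j^2(1-c_j)}{m_j^2},\qquad\frac{W_j}{1-W_j}=\frac{1-c_j}{(1+h_j)^2c_j}. \tag{4.11}$$
The second equation, together with (4.10), gives
$$W_{j+1}=\frac{\|b_j\|^2}{\theta_j^2m_j^2}=\frac{\|b_j\|^2}{\|b_j\|^2+(\alpha_j-a_j)^2}\ge\frac{\|b_j\|^2}{\|b_j\|^2+(1-a_j)^2}=c_j. \tag{4.12}$$
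Combining (4.12) with (4.11) at index $j+1$ proves (4.4). The same equations give $\theta_j^2=h_j^2c_jW_j/W_{j+1}$. Using $W_2\le1$ and $W_{N+1}\ge c_N$, we get
$$\prod_{j=2}^N\theta_j^2\le\frac1{c_1}\prod_{j=2}^Nh_j^2c_{j-1}. \tag{4.13}$$

For $\delta>0$, shift invariance gives $\mu(c_j\ge\delta\text{ infinitely often})\ge\mu(c_1\ge\delta)$. Letting $\delta\to0$ shows that $\limsup c_j>0$ almost surely, so Lemma 4.2 applies.

The function $\ln\theta_0$ is integrable by Lemma 4.4. By Birkhoff's ergodic theorem, $N^{-1}\sum_{j<N}\ln\theta_j$ converges almost surely to a function with the same integral. By (4.13) and Lemma 4.2, this limit is at most $\ln\rho(v)$. Therefore
$$\ln R\le\int\ln\theta_0\,d\mu\le\ln\rho(v).\qquad\square$$

**Theorem 4.2** *Let Assumption A hold and $n\ge2$.*

1) *If $1/2<v<1$ and $\sigma\le\min\{r,2v-1\}$, then*
$$R^*(v)=(1-v)\sqrt{2/v}.$$
*If $g$ is also affine, every admissible run converges and the supremum is attained.*

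2) *If $\sigma<1$ and $0<v\le(1+\sigma)/2$, then*
$$R^*(v)\ge\frac{1-\sigma}{\sqrt{1+\sigma}}.$$

**Proof.** For 1), combine Theorem 4.1 with Theorem 3.1 and let $\nu\downarrow v$. The affine case follows from Lemma 3.2 and the remark after Lemma 4.1. For 2), let $\nu\downarrow(1+\sigma)/2$ in Theorem 3.1. □

We do not determine the exact value of $R^*(v)$ when $v<(1+\sigma)/2$ or $\sigma>r$.

Theorem 4.1 can also be applied to the tails of a run. If $\sigma\le r$, an admissible run converging to $x^*$ with $\liminf\nu_k\ge1$ converges R-superlinearly, however slowly the negative part of $\nu_k-1$ tends to zero.

## 5. Regression Examples

We use the constants $r=0.1$ and $\sigma_1=\sigma_2=10^{-4}$ of [1]. The figures below are derived from the results above and are not experimental.

**Problem 1.** Consider a regression with $X^TX=\operatorname{diag}(1,4/3)$ and $g(x)=X^T(Xx-Y)$. Take
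$$B_0=I,\qquad x_0-x^*=(4,\,9/4)^T,\qquad\phi_k=-25/7.$$
These are the data of Lemma 3.2 with $\nu=v=18/25$. Every unit step is accepted, and
$$g_0=(4,3)^T,\qquad g_1=(0,-7/3)^T,\qquad\|g_k\|=5\,(7/15)^k.$$
The condition number is only $4/3$. Yet by Theorem 4.1, no convergent run with this $v$ has a larger R-factor, on any problem satisfying Assumption A and $\sigma\le r$.

**Problem 2.** The pine tree problem of [1] fits a parabola at the ages $2,3,\dots,11$. Its objective is the full sum of squares, so $A=2X^TX$. Here $\|A^{-1}\|\le\operatorname{tr}A^{-1}<1.6$, and hence $\sigma<4\cdot10^{-4}$. Theorem 4.2 gives **Table 1**.

**Table 1. Worst R-factor over initial data and admissible parameters for Problem 2.**

| $v$ | $\le1/2$ | $2/3$ | $18/25$ | $3/4$ | $8/9$ |
|---|---|---|---|---|---|
| $R^*(v)$ | $>0.9994$ | $1/\sqrt3$ | $7/15$ | $1/\sqrt6$ | $1/6$ |
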